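\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Kwf}{K_{\mathrm{wf}}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Error Exponents for the Detection of a Gaussian Source using Many Dumb and a Few Smart Linear Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian source with a continuous, nonzero spectral density is observed by $k$ sensors in independent white Gaussian noises. Each sensor takes $n$ samples and reports one real linear combination of them to a fusion center (FC), with $k/n\to c\in(0,1)$. We ask how small the miss probability of a Neyman-Pearson test can be when some sensors are \emph{smart}, meaning that the FC chooses their precoders after reading earlier reports. There are three results. {\bf 1)} With unrestricted feedback, the least miss probability at any fixed level is $\exp(-C_n+\sqrt{k/W}+o(\sqrt n))$. Here $C_n$ is the largest mutual information between the source and $k$ linear reports, and $W$ is the limiting water level. {\bf 2)} With $m=o(n)$ smart sensors and $R$ nats of feedback per sample, we determine the optimal error exponent for every $m$ and $R$. One smart sensor and any positive rate already beat every linear network without feedback. {\bf 3)} With one round of unquantized feedback, a simple test attains the exponent $\lim C_n/n$ while its false alarm probability decays faster than any exponential.
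\end{abstract}

\section{Introduction}

A wireless network that must detect a random signal has to compress its observations before they reach the FC. Bianchi, Jakubowicz and Roueff \cite{BJR} studied a network of $k$ \emph{dumb} sensors. All of them observe the same $n$ samples of a Gaussian source in independent noises, and each forwards a single linear combination, fixed in advance. For $k$ proportional to $n$, they computed the error exponent of random iid precoders and the best exponent of orthogonal ones. They also found numerically that neither family always wins.

The case for dumb sensors is that they need little computation and little signaling from the FC. Judging this tradeoff requires answers to two questions.
\begin{itemize}
\item What is the best performance of any network of linear sensors, if the FC can instruct them freely?
\item How much of it is retained when few sensors can be instructed, and over a limited link?
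\end{itemize}

Earlier work suggests that little is at stake. For conditionally iid observations, feedback does not improve the Neyman-Pearson exponent, as shown by Tay \cite{Tay} for several architectures. Adaptive inputs do not improve it in the discrimination of two classical memoryless channels either \cite{Hay}. For noisy linear measurements of an unstructured vector, Arias-Castro \cite{AC} proved that adaptivity leaves the order of the detection threshold unchanged. The familiar gains of adaptive sensing concern sparse signals \cite{HCN}.

We show that in the model of \cite{BJR} feedback changes the exponent, although the source is not sparse. Without feedback the exponent is a Kullback-Leibler divergence. With unrestricted feedback it is a mutual information, which is strictly larger. A vanishing fraction of smart sensors collects the whole gain, and a single one collects a positive part of it, however large the network is.

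Both criteria are classical for designs without feedback. Water-filling for the mutual information was introduced in radar by Bell \cite{Bell}. Power allocations for the divergence are studied in \cite{TTP} and, for orthogonal precoders over a multiple access channel, in \cite{Maya}. Our formula reduces to an allocation of this kind when no sensor is smart, and we use that case only as a baseline. The idea of testing along a preliminary estimate of the signal appears in \cite{HN} and in interactive private testing \cite{BB}. For a different model, in which one terminal sends a one-way rate-limited message, Wu and Watanabe \cite{WW} recently found the exact exponent when the null hypothesis is a product law. To our knowledge, the optimal exponents for linear precoders with feedback have not been determined before.

Section~\ref{sec:model} describes the network and Section~\ref{sec:LRT} its likelihood ratio. Section~\ref{sec:exp} contains the main results. Theorem~\ref{th:full} treats unrestricted feedback up to the second order. Theorem~\ref{th:few} treats $o(n)$ smart sensors at an arbitrary feedback rate. Its proof requires solving a nonconvex matrix problem, which we do by turning the optimality condition into a Riccati equation. Section~\ref{sec:simple} presents the simple test. Proofs are in the appendices.

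\subsection*{Notations}

Bold letters are column vectors, $\|\cdot\|$ is the Euclidean norm and $\rho(\cdot)$ is the spectral radius. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Logarithms are natural, $t^+=\max(t,0)$ and $\log^+t=(\log t)^+$. The Lebesgue measure of $E\subset[0,1]$ is $|E|$. The symbols $o_P$ and $O_P$ refer to the null hypothesis and are uniform over the strategies considered.

\section{The Framework}\label{sec:model}

\subsection{Observation model}

Sensor $i\in\{1,\dots,k\}$ observes $\bs y_i\in\R^n$, where
\[
H_0:\ \bs y_i=\bs w_i,\qquad\qquad H_1:\ \bs y_i=\bs x+\bs w_i .
\]
The vectors $\bs x,\bs w_1,\dots,\bs w_k$ are independent. The noise is normalized so that $\bs w_i\sim\N(0,I)$. The source is $\bs x\sim\N(0,\Gamma)$, where $\Gamma$ has entries $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{\mathrm i\omega(j-l)}\rmd\omega$. Two assumptions hold throughout.
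\begin{description}
\item[{\bf A1.}] {\sl The spectral density $f$ is continuous and not identically zero.}
\item[{\bf A2.}] {\sl $n\to\infty$ and $k/n\to c\in(0,1)$.}
\end{description}
Put $M_f=\max f$, so that $0\prec\Gamma\preceq M_fI$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Gamma$. Let $f^*$ be the nonincreasing function on $[0,1]$ that has the same distribution as $f$ under $\rmd\omega/2\pi$. It is continuous, with range $[\min f,\max f]$. The $\lambda_j$ lie in this interval, so Szeg\H{o}'s theorem \cite{GS} and monotonicity give
\begin{equation}\label{eq:szego}
\sup_{0<t\le1}|\lambda_{\lceil nt\rceil}-f^*(t)|\to0 .
\end{equation}

\subsection{Constraints on the network}

\subsubsection{Sensors}
As in \cite{BJR}, sensor $i$ transmits one real number $z_i=\bs a_i^T\bs y_i$, where $\|\bs a_i\|=1$. Sensors report in turn. The precoder $\bs a_i$ may be any measurable function of $z_1,\dots,z_{i-1}$ and of a random seed, which is independent of the data and known to the FC. Since $\bs w_i$ is independent of $\bs a_i$,
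\begin{equation}\label{eq:z}
z_i=\bs a_i^T\bs x+\zeta_i ,
\end{equation}
where the $\zeta_i$ are iid $\N(0,1)$ and independent of $\bs x$, and $\bs x$ is replaced by $0$ under $H_0$. We may allow $\|\bs a_i\|\le1$ in \eqref{eq:z}, because the FC can simulate a shorter precoder by scaling a report and adding noise to it. We write $A=[\bs a_1,\dots,\bs a_k]$.

\subsubsection{Feedback}
A sensor is \emph{dumb} if its precoder does not depend on the reports, and \emph{smart} otherwise. Nothing is lost by letting the dumb sensors report first.

\begin{definition}
In an $(m,R)$-strategy, for each value of the seed, the first $k-m$ precoders are constant and $A$ takes at most $e^{nR}$ values. For $R=\infty$ the second condition is void.
\end{definition}

This covers every protocol, with any number of rounds, whose whole sequence of feedback messages takes at most $e^{nR}$ values. The strategy may be designed with knowledge of $f$. Thus $R$ counts the signaling that depends on the data, and not the initial configuration.

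\section{Likelihood Ratio Test}\label{sec:LRT}

\subsection{The likelihood ratio under feedback}

Let $\bP_0,\bP_1$ be the laws under the two hypotheses, and let $\bP_{\bs x}$ be the law when the signal is a fixed vector $\bs x$. Under $\bP_0$, the vector $\bs z$ of reports is $\N(0,I)$ for every strategy. Define
\[
S=AA^T,\qquad \bs h=A\bs z,\qquad J(S)=\log\det(I+\Gamma S),\qquad \|\bs v\|_S^2=\bs v^T(\Gamma^{-1}+S)^{-1}\bs v .
\]
Multiplying the conditional densities given by \eqref{eq:z} shows that, on the reports,
\begin{equation}\label{eq:Lx}
\rmd\bP_{\bs x}/\rmd\bP_0=\exp\big(\bs h^T\bs x-\tfrac12\bs x^TS\bs x\big).
\end{equation}
After integration over $\bs x$, the log-likelihood ratio $\LL=\log(\rmd\bP_1/\rmd\bP_0)$ satisfies
\begin{equation}\label{eq:LLR}
-2\LL=J(S)-\|\bs h\|_S^2 .
\end{equation}
For a fixed $A$, $J(S)/2$ is the mutual information between $\bs x$ and $\bs z$. Both terms of \eqref{eq:LLR} are typically of order $n$. However, the second involves only one vector. A few measurements aimed in the right direction can therefore reduce it by an amount of order $n$. This is the source of all the gains below.

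\subsection{Miss probability}

Fix $\alpha\in(0,1)$. Let $P_M^n(\alpha;m,R)$ be the infimum of the miss probability over all $(m,R)$-strategies and all tests with false alarm probability at most $\alpha$. As in \cite{Chen}, its study reduces to that of $\LL$ under $H_0$.

\begin{lemma}\label{lem:NP}
Let $t\in\R$. Every test of level $\alpha$ has miss probability at least $e^{-t}(1-\alpha-\bP_0(-\LL>t))$. The test that accepts $H_0$ when $-\LL\ge t$ has miss probability at most $e^{-t}$.
\end{lemma}

Both claims follow from $\bP_1(\text{accept})=\E_0[e^{\LL};\text{accept}]$.

\section{Error Exponents}\label{sec:exp}

\subsection{Case of unrestricted feedback}

Define the water level $W_n$ and the number $C_n$ by
\[
\sum_{j=1}^k\Big(W_n-\frac1{\lambda_j}\Big)^+=k,\qquad C_n=\frac12\sum_{j=1}^k\log^+(W_n\lambda_j).
\]
Then $C_n$ is the maximum of $J(S)/2$ over all precoding matrices (Lemmas~\ref{lem:factor} and~\ref{lem:wf}). By \eqref{eq:szego}, $W_n\to W$ and $C_n/n\to\Kwf$, where
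\[
\int_0^c\Big(W-\frac1{f^*(t)}\Big)^+\rmd t=c,\qquad \Kwf=\frac12\int_0^c\log^+\big(Wf^*(t)\big)\,\rmd t .
\]

\begin{theorem}\label{th:full}
Assume {\bf A1} and {\bf A2}. For every $\alpha\in(0,1)$,
\[
-\log P_M^n(\alpha;k,\infty)=C_n-\sqrt{k/W}+o(\sqrt n).
\]
In particular, $\Kwf$ is the largest error exponent of any linear strategy with feedback. The expansion is attained with two rounds of feedback and $O(n^{2/3})$ smart sensors.
\end{theorem}

The proof is in Appendix~\ref{app:full}. In Stein's lemma, the term of order $\sqrt n$ is proportional to a Gaussian quantile of $\alpha$. Here it does not depend on $\alpha$. It comes from a balance: aiming a power $s$ at $\bs h$ lowers $J(S)$ by about $s/W$, and leaves $\|\bs h\|_S^2\approx k/s$.

\subsection{Case of a few smart sensors and limited feedback}

For $\lambda,p,r\ge0$ and $m\in\{0,1,\dots,\infty\}$, put
\[
\kappa_m(\lambda,p,r)=\frac12\left[\log(1+p\lambda)-e^{-2r}\frac{p\lambda}{1+p\lambda}-(1-e^{-2r})\frac{p\lambda}{1+(p+m)\lambda}\right],
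\]
where the last fraction is zero if $m=\infty$. Here $p$ is the power that the dumb sensors devote to a mode of variance $\lambda$, and $r$ is the feedback rate spent on that mode. Define
\begin{equation}\label{eq:K}
K(m,R)=\sup\int_0^1\kappa_m\big(f^*(t),p(t),r(t)\big)\,\rmd t ,
\end{equation}
where the supremum is over measurable $p,r:[0,1]\to[0,\infty)$ with
\[
\int_0^1p\le c,\qquad |\{p>0\}|\le c,\qquad\int_0^1r\le R .
\]

\begin{theorem}\label{th:few}
Assume {\bf A1} and {\bf A2}. Let $\alpha\in(0,1)$ and $R\in[0,\infty]$. Let $m_n=o(n)$ be integers that tend to $m\in\{0,1,\dots,\infty\}$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}-\frac1n\log P_M^n(\alpha;m_n,R)=K(m,R).
\end{equation}
This exponent is attained with a single feedback message, after which all smart sensors use the same precoder. Moreover:
\begin{enumerate}
\item[(a)] $K(m,R)>K(0,0)$ whenever $m\ge1$ and $R>0$;
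\item[(b)] $K(\infty,\infty)=\Kwf$, and $K(m,\infty)\ge\Kwf-c/(2m)$ for $m\ge1$;
\item[(c)] if $R_n\to0$, then $-\frac1n\log P_M^n(\alpha;k,R_n)\to K(0,0)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:few}. The two resources play very different roles. By (a), a gain needs only one smart sensor. By (c), it needs of the order of $n$ feedback bits in total, even if every sensor is smart. The reason one sensor matters is visible in the last term of $\kappa_m$: there, $m$ smart sensors act as if each had measured every mode.

\subsection{Illustration and comparisons}

Suppose first that the dumb sensors keep the principal components strategy of \cite{BJR}, whose precoders are the leading eigenvectors of $\Gamma$. Take $m$ smart sensors and $R=\infty$. By Step~1 of Appendix~\ref{app:few}, the best exponent is then
\[
\frac12\int_0^c\left[\log(1+f^*)-\frac{f^*}{1+(m+1)f^*}\right]\rmd t .
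\]
For $m=0$ this is the optimal orthogonal exponent of \cite{BJR}. If $f$ is multiplied by a factor tending to zero, the expression is equivalent to $\frac{2m+1}4\int_0^c(f^*)^2$. At low signal-to-noise ratio, one smart sensor thus triples the exponent of that whole network.

Next take $f\equiv1$ and optimize all precoders. For $m\ge1$, the function $\log(1+p)-p/(1+m+p)$ is increasing and concave in $p$. Jensen's inequality gives
\[
K(m,\infty)=\frac c2\Big(\log2-\frac1{m+2}\Big).
\]
Without feedback, $K(0,0)=c\max_p\kappa_0(1,p,0)/p$, with the maximum at $p\approx2.16$. The exponents, divided by $c$, are as follows.
\begin{center}
\begin{tabular}{cc|cccc}
\multicolumn{2}{c|}{no feedback}&\multicolumn{4}{c}{$m$ smart sensors, $R=\infty$}\\
orthogonal&optimal&$m=1$&$m=2$&$m=10$&$m=\infty$\\\hline
0.097&0.108&0.180&0.222&0.305&0.347
\end{tabular}
\end{center}

\section{A Low Complexity Test}\label{sec:simple}

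\subsection{The test}

Let $A_0$ be the precoding matrix of the dumb sensors and $\bs z_0$ their reports.

\smallskip
\noindent{\bf Confirmation test.} The FC computes $\bs h_0=A_0\bs z_0$. All $m$ smart sensors use the precoder $\bs h_0/\|\bs h_0\|$. The FC rejects $H_0$ if the average of their reports exceeds $m^{-1/4}\sqrt n$.
\smallskip

Once $A_0$ is chosen, this takes one matrix-vector product and no knowledge of the source.

\subsection{Asymptotic optimality}

\begin{theorem}\label{th:simple}
Suppose that $0<\rho(A_0A_0^T)\le b$ and $m\ge(4b)^4$. The confirmation test has false alarm probability at most $\exp(-n\sqrt m/2)$, and for every $\bs x\in\R^n$,
\begin{equation}\label{eq:simple}
\bP_{\bs x}(\mathrm{miss})\le\exp\Big(-\tfrac12\|A_0^T\bs x\|^2+m^{-1/4}(n/2+2bk)\Big).
\end{equation}
Assume {\bf A1} and {\bf A2}, and let $m\to\infty$ with $m=o(n)$. With water-filling precoders, the test has miss exponent $\Kwf$. For any fixed positive priors, $\Kwf$ is also the optimal exponent of the Bayes error over all linear strategies with feedback.
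\end{theorem}

The proof is in Appendix~\ref{app:simple}. The leading term of \eqref{eq:simple} is the one that a matched filter would obtain from $\bs z_0$ if it were told $\bs x$. Feedback thus replaces knowledge of the waveform. Since \eqref{eq:simple} holds for each $\bs x$, it applies to non-Gaussian sources as well.

\section{Conclusion}

For linear sensors observing a common Gaussian source, the best Neyman-Pearson exponent with unrestricted feedback is the water-filling mutual information. Formula \eqref{eq:K} gives the exact part of it that $o(n)$ smart sensors obtain at each feedback rate. One regime is left open: a positive fraction of smart sensors together with $0<R<\infty$. There our results only place the exponent between $K(\infty,R)$ and $\Kwf$.

\appendices
\section{Proofs of main results}

All upper bounds on $-\LL$ below are uniform over deterministic strategies. They extend to random ones by conditioning on the seed.

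Let $\cS_\ell$ be the set of $n\times n$ matrices $S\succeq0$ whose rank and trace are at most $\ell$. By Lemma~\ref{lem:factor}, these are exactly the matrices $AA^T$ that $\ell$ sensors can produce. For $S,S'\succeq0$ we use two elementary facts:
\begin{gather}
0\le J(S+S')-J(S)\le M_f\Tr S',\label{eq:F1}\\
\|B\bs v\|_S\le\|\bs v\|\quad\text{whenever }BB^T\preceq S.\label{eq:F2}
\end{gather}
The first follows from the concavity of $\log\det$ and from $(\Gamma^{-1}+S)^{-1}\preceq M_fI$. The second follows from $B^T(\Gamma^{-1}+S)^{-1}B\preceq I$.

Let $S^*$ have the eigenvectors of $\Gamma$, with eigenvalue $(W_n-1/\lambda_j)^+$ for $j\le k$ and $0$ for $j>k$. Then $J(S^*)=2C_n$ and $\rho(S^*)\le W_n$. On the range of $S^*$, the matrix $\Gamma^{-1}+S^*$ acts as $W_nI$. By Lemma~\ref{lem:factor}, $S^*=\sum_{i=1}^k\bs a_i^*\bs a_i^{*T}$ for some unit vectors $\bs a_i^*$. These are the \emph{water-filling precoders}.

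\subsection{Proof of Theorem~\ref{th:full}}\label{app:full}

Put $\Delta=2C_n-J(S)$. By \eqref{eq:LLR},
\[
2C_n+2\LL=\Delta+\|\bs h\|_S^2 .
\]
By Lemma~\ref{lem:NP}, it suffices to show that this quantity is at least $2\sqrt{k/W_n}-o_P(\sqrt n)$ for every strategy, and at most $2\sqrt{k/W_n}+o_P(\sqrt n)$ for one strategy.

\subsubsection{Converse}
Let $\Pi$ be the spectral projector of $\Gamma$ for the eigenvalues above $1/(2W_n)$. The Cauchy-Schwarz inequality gives $(\bs h^T\bs v)^2\le\|\bs h\|_S^2\;\bs v^T(\Gamma^{-1}+S)\bs v$. Taking $\bs v=\Pi\bs h$, we get
\begin{equation}\label{eq:CS}
\|\bs h\|_S^2\ge\frac{\|\Pi\bs h\|^2}{2W_n+\rho(S)} .
\end{equation}
Set $\bs b_i=\Pi\bs a_i$ if $\rho(\sum_{j\le i}\bs a_j\bs a_j^T)\le n^{2/3}$, and $\bs b_i=0$ otherwise. Each $\bs b_i$ depends only on $z_1,\dots,z_{i-1}$, so Lemma~\ref{lem:mart} applies. We work on the event of probability at least $1-1/n$ that it provides.

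If $\Delta\ge2\sqrt{k/W_n}$, there is nothing to prove. Otherwise Lemma~\ref{lem:wf} gives $\rho(S)=O(\sqrt n)$ and $\Tr(\Pi S)=k-O(\sqrt n)$. For large $n$ we then have $\bs b_i=\Pi\bs a_i$ for all $i$, and so $\|\Pi\bs h\|^2\ge k-o(n)$. Using \eqref{eq:CS} and Lemma~\ref{lem:wf} once more,
\[
\Delta+\|\bs h\|_S^2\ \ge\ \frac{2W_n+\rho(S)}{W_n}+\frac{k-o(n)}{2W_n+\rho(S)}-O(\log n)\ \ge\ 2\sqrt{k/W_n}-o(\sqrt n).
\]

\subsubsection{Achievability}
Split the sensors into three consecutive groups of sizes $k_1=k-k_2-k_3$, $k_2=\lceil n^{2/3}\rceil$ and $k_3=\lceil n^{1/3}\rceil$. Let $\bs h_1,\bs h_2,\bs h_3$ be their contributions to $\bs h$. Put
\[
s=\sqrt{kW_n},\qquad\epsilon=s/k_2\to0,\qquad S^\circ=\sum_{k_1<i<k_1+k_2}\bs a_i^*\bs a_i^{*T}.
\]
The first group uses $\bs a_1^*,\dots,\bs a_{k_1}^*$. Let $\bs u=\bs h_1/\|\bs h_1\|$. The second group realizes $(1-\epsilon)S^\circ+s\,\bs u\bs u^T$. This matrix lies in $\cS_{k_2}$, because $S^\circ$ has only $k_2-1$ terms. Every sensor of the third group uses $\bs h_2/\|\bs h_2\|$.

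We have $S+\sum_{i\ge k_1+k_2}\bs a_i^*\bs a_i^{*T}\succeq S^*-\epsilon S^\circ$. Also $S^\circ\preceq S^*\preceq W_nI$, and the range of $S^\circ$ lies in that of $S^*$. Hence \eqref{eq:F1} gives
\[
\Delta\le-\log\det\Big(I-\frac{\epsilon S^\circ}{W_n}\Big)+M_f(k_3+1)\le\frac{s}{(1-\epsilon)W_n}+O(n^{1/3}).
\]
Next, $\|\bs h_1\|^2=k_1+O_P(\sqrt n)$ because $\rho(S^*)$ is bounded, and $\E_0\|\bs h_2\|^2\le k_2$. By \eqref{eq:F2},
\[
\|\bs h_1\|_S^2\le\frac{\|\bs h_1\|^2}{s},\qquad
\|\bs h_2\|_S^2\le\frac{\|\bs h_2\|^2}{k_3}=O_P(n^{1/3}),\qquad
\|\bs h_3\|_S^2\le\sum_{i>k-k_3}z_i^2=O_P(n^{1/3}).
\]
The triangle inequality yields $\|\bs h\|_S^2\le k/s+o_P(\sqrt n)$. Since $s/W_n=k/s=\sqrt{k/W_n}$, the proof is complete.

\subsection{Proof of Theorem~\ref{th:few}}\label{app:few}

The $(0,R)$-strategies are the $(1,0)$-strategies, and $K(0,R)=K(1,0)$. We may therefore assume $m_n\ge1$.

For $0\preceq\Sigma\preceq I$ with eigenvalues $\mu_j$, define the Gaussian distortion-rate function
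\[
\cD_R(\Sigma)=\inf\Big\{\sum_j\mu_je^{-2r_j}:\ r_j\ge0,\ \sum_jr_j\le nR\Big\}.
\]
If $\Sigma\ne0$ and $R<\infty$, reverse water-filling \cite{CT} gives a level $\theta\in(0,1]$ such that the optimal rates satisfy $\sum r_j=nR$ and $e^{-2r_j}=d(\mu_j)$. Here $d(\mu)=\min(1,\theta/\mu)$ and $d(0)=1$. For $R=\infty$ we put $\theta=0$. In both cases $\cD_R(\Sigma)=\sum\min(\mu_j,\theta)$.

To each $S\succeq0$ we associate
\[
X=\Gamma^{-1}+S,\qquad Y=X+m_nI,\qquad G=X^{-1}-Y^{-1},\qquad\Sigma=G^{1/2}SG^{1/2}.
\]
Since $S\preceq X$,
\begin{equation}\label{eq:Sig}
0\preceq\Sigma\preceq GX=m_nY^{-1}\preceq I .
\end{equation}
Finally, let
\[
\Psi(S)=J(S)-\Tr(SY^{-1})-\cD_R(\Sigma).
\]
Step 1 shows that $\Psi$ is the value of a given set of dumb precoders. Step 2 shows that its maximizers commute with $\Gamma$. Step 3 passes to the limit, and Step 4 proves (a)--(c).

\medskip\noindent{\sl Step 1. Fix the dumb matrix $A_0$ and let $S_0=A_0A_0^T$. Every $(m_n,R)$-strategy with this $A_0$ has $-2\LL\le\Psi(S_0)+o_P(n)$. One of them, which uses a single message and identical smart precoders, has $-2\LL\ge\Psi(S_0)-o_P(n)$.}

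Let $X,Y,G,\Sigma$ be associated with $S_0$. Write $A=[A_0,B]$, $\bs z=(\bs z_0,\bs z_1)$ and $\bs h_0=A_0\bs z_0$. Then $S=S_0+BB^T$ and $\bs h=\bs h_0+B\bs z_1$. By \eqref{eq:F1}, $J(S)=J(S_0)+o(n)$. By \eqref{eq:F2}, $\|\bs h_0\|_S\le\|\bs z_0\|=O_P(\sqrt n)$ and $\|B\bs z_1\|_S\le\|\bs z_1\|=o_P(\sqrt n)$. Therefore
\begin{equation}\label{eq:s1}
-2\LL=J(S_0)-\|\bs h_0\|_S^2+o_P(n).
\end{equation}
The matrix inversion lemma gives
\[
\|\bs h_0\|_S^2=\bs h_0^T(X+BB^T)^{-1}\bs h_0=\min_{\bs v}\big\{(\bs h_0-B\bs v)^TX^{-1}(\bs h_0-B\bs v)+\|\bs v\|^2\big\}.
\]
If $B\bs v=\bs y$, then $\|\bs v\|^2\ge\|\bs y\|^2/m_n$. When all columns of $B$ are the same unit vector, equality can be reached for each $\bs y$ in the range of $B$. Let $U=(X^{-1}+I/m_n)^{1/2}$, so that $G^{1/2}U=X^{-1}$. Completing the square,
\[
(\bs h_0-\bs y)^TX^{-1}(\bs h_0-\bs y)+\|\bs y\|^2/m_n=\bs h_0^TY^{-1}\bs h_0+\|G^{1/2}\bs h_0-U\bs y\|^2 .
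\]
With $\bs\xi=G^{1/2}\bs h_0\sim\N(0,\Sigma)$, we obtain
\begin{equation}\label{eq:s2}
\|\bs h_0\|_S^2\ge\bs h_0^TY^{-1}\bs h_0+\dist\big(\bs\xi,\mathrm{range}(UB)\big)^2,
\end{equation}
with equality for identical unit columns. Since $0\preceq A_0^TY^{-1}A_0\preceq I$, the first term on the right is $\Tr(S_0Y^{-1})+O_P(\sqrt n)$.

Suppose $R<\infty$. The range of $UB$ belongs to a fixed family of at most $e^{nR}$ subspaces of dimension at most $m_n$. The upper bound follows from \eqref{eq:s1}, \eqref{eq:s2} and Lemma~\ref{lem:quant}(i). For the lower bound, the FC sends the index of the point $\hat{\bs\xi}$ nearest to $\bs\xi$ in the set of Lemma~\ref{lem:quant}(ii). All smart sensors then use a unit vector whose span contains $U^{-1}\hat{\bs\xi}$. If $R=\infty$, then $\cD_R=0$, the upper bound is immediate, and we take $\hat{\bs\xi}=\bs\xi$.

\medskip\noindent{\sl Step 2. Every maximizer $S$ of the continuous function $\Psi$ on the compact set $\cS_\ell$ commutes with $\Gamma$.}

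Assume $S\ne0$, and write $S=AA^T$ with $A\in\R^{n\times\ell}$. Then $A$ maximizes $\Psi(AA^T)$ over a Frobenius ball. Replacing $(\Gamma,A,m_n)$ by $(m_n\Gamma,A/\sqrt{m_n},1)$ preserves $\Psi$ and only changes the radius of the ball. So we may assume $m_n=1$, in which case $Y=X+I$ and $G^{-1}=XY$.

\emph{A smooth minorant.} Let $D=d(A^TGA)$, with $d$ and $\theta$ those of $\Sigma$. Note that $A^TGA$ and $\Sigma$ have the same nonzero eigenvalues. For another matrix $A'$, with associated $S',Y',G',\Sigma'$, define
\[
F(A')=J(S')-\Tr(S'Y'^{-1})-\Tr(DA'^TG'A').
\]
In an eigenbasis of $A'^TG'A'$, the diagonal entries of $D$ lie in $[0,1]$. By Hadamard's inequality, their product is at least $\det D=e^{-2nR}$. They thus define feasible rates, and $\Tr(DA'^TG'A')\ge\cD_R(\Sigma')$. Equality holds for $A'=A$. Hence $A$ also maximizes the smooth function $F$, and for some multiplier $\nu$,
\begin{equation}\label{eq:KKT}
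\big(Y^{-1}A(I-D)A^TY^{-1}+X^{-1}ADA^TX^{-1}-\nu I\big)A+GA(I-D)=0 .
\end{equation}

\emph{A Riccati equation.} Put
\[
\Sigma_1=G^{1/2}A(I-D)A^TG^{1/2}=(\Sigma-\theta I)^+,\qquad\Sigma_0=G^{1/2}ADA^TG^{1/2}=\Sigma-\Sigma_1 .
\]
Multiply \eqref{eq:KKT} by $G^{-1/2}$ on the left and by $A^TG^{1/2}$ on the right. This gives
\begin{equation}\label{eq:Z}
Z\Sigma=-\Sigma_1,\qquad\text{where}\quad Z=X\Sigma_1X+Y\Sigma_0Y-\nu XY .
\end{equation}
The matrices $Z,\Sigma,\Sigma_1$ are symmetric, so $Z$ commutes with $\Sigma$. Substituting $Y=X+I$ in $Z$ yields
\begin{equation}\label{eq:ric}
XPX+XQ+QX=N,\qquad P=\Sigma-\nu I,\quad Q=\Sigma_0-\tfrac\nu2I,\quad N=Z-\Sigma_0 .
\end{equation}
All of $P,Q,N$ commute with $\Sigma$.

\emph{Signs.} We claim that $P\prec0$ and $N\prec0$. Let $\bs e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\mu>0$. Put $\tau_1=(\mu-\theta)^+$ and $\tau_0=\mu-\tau_1$. By \eqref{eq:Z}, $Z\bs e=-(\tau_1/\mu)\bs e$, and so
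\[
\nu\,\bs e^TXY\bs e=\tau_1\big(\bs e^TX^2\bs e+1/\mu\big)+\tau_0\,\bs e^TY^2\bs e .
\]
By \eqref{eq:Sig}, $\mu\,\bs e\bs e^T\preceq Y^{-1}$, which means that $1/\mu\ge\bs e^TY\bs e$. Now $X^2+Y=XY+I\succ XY$ and $Y^2\succ XY$. Hence $\nu>\tau_1+\tau_0=\mu$. As $\Sigma\neq0$, this applies to its largest eigenvalue, and $P\prec0$.

For the same $\bs e$ we have $N\bs e=-(\tau_1/\mu+\tau_0)\bs e$, so $N$ is negative definite on the range of $\Sigma$. For $\bs e\ne0$ in the kernel of $\Sigma$, \eqref{eq:ric} gives $\bs e^TN\bs e=\bs e^TXPX\bs e-\nu\,\bs e^TX\bs e<0$. Both subspaces are invariant under $N$, so $N\prec0$.

\emph{Uniqueness.} We finish with the classical argument for the uniqueness of a stabilizing solution \cite{LR}. Let $\Lambda=PX+Q$. Then
\[
\Lambda^TX+X\Lambda=N+XPX\prec0 .
\]
Since $X\succ0$, all eigenvalues of $\Lambda$ have negative real part. Let $O$ be the orthogonal reflection in an eigenspace of $\Sigma$. It commutes with $P,Q,N$, so $OXO$ also solves \eqref{eq:ric}. Subtracting the two equations, we find that $\Xi=X-OXO$ satisfies
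\[
\Lambda^T\Xi+\Xi\,(O\Lambda O)=0 .
\]
The matrices $\Lambda^T$ and $-O\Lambda O$ have no common eigenvalue, so this Sylvester equation forces $\Xi=0$. Thus $X$ commutes with every such reflection, and hence with $\Sigma$. As $G$ is a function of $X$, the matrix $S=G^{-1/2}\Sigma G^{-1/2}$ commutes with $X$. It therefore commutes with $\Gamma^{-1}=X-S$.

\medskip\noindent{\sl Step 3. If $\ell/n\to c$, then $\frac1{2n}\max_{\cS_\ell}\Psi\to K(m,R)$.}

By Step 2 we may diagonalize $S$ and $\Gamma$ together. Writing $p_j$ for the eigenvalues of $S$, we get
\begin{equation}\label{eq:finite}
\frac1{2n}\max_{\cS_\ell}\Psi=\sup\frac1n\sum_{j=1}^n\kappa_{m_n}(\lambda_j,p_j,r_j),
\end{equation}
subject to $p_j,r_j\ge0$, $\sum p_j\le\ell$, $\#\{j:p_j>0\}\le\ell$ and $\sum r_j\le nR$. The function $\kappa_m$ is nondecreasing in $r$ and in $m$, and
\begin{equation}\label{eq:kap}
0\le\kappa_m\le p\lambda/2,\qquad|\partial_\lambda\kappa_m|\le p/2,\qquad0\le\kappa_\infty-\kappa_m\le p/(2m).
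\end{equation}
Let $I_j=((j-1)/n,j/n]$. By \eqref{eq:kap} and \eqref{eq:szego}, we may replace $m_n$ by $m$ in \eqref{eq:finite}, and $\lambda_j$ by any value of $f^*$ on $I_j$. The error is $o(1)$, uniformly over feasible allocations.

Given feasible $(p_j,r_j)$, let $(p,r)$ equal $(p_j,r_j)$ on a fraction $\min(1,cn/\ell)$ of each $I_j$, and $(0,0)$ elsewhere. This pair is feasible in \eqref{eq:K}. So the upper limit of \eqref{eq:finite} is at most $K(m,R)$.

Conversely, let $(p,r)$ be feasible in \eqref{eq:K}. By monotone convergence applied to $p\,1_{\{p\le L\}}$ and $\min(r,L)$, it suffices to treat bounded $p$ and $r$. Fix $\epsilon\in(0,1)$. Independently for each $j$, draw $t_j$ uniformly in $I_j$. Let $(p_j,r_j)$ be $(p(t_j),r(t_j))$ with probability $1-\epsilon$, and $(0,0)$ otherwise. By Chebyshev's inequality, the three constraints hold with probability tending to one, and the objective tends in probability to $(1-\epsilon)\int\kappa_m(f^*,p,r)$. This gives the matching lower limit.

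Steps 1 and 3 with $\ell=k-m_n$, together with Lemmas~\ref{lem:NP} and~\ref{lem:factor}, prove \eqref{eq:main}.

\medskip\noindent{\sl Step 4. Assertions (a)--(c).}

(a) Let $\phi(g)=\frac12[\log(1+g)-g/(1+g)]$. Then $K_0:=K(0,0)=\sup_p\int\phi(pf^*)$ is positive. The ratio $\phi(g)/g$ is at most $1/2$ and tends to zero at $0$ and at $\infty$. Since $\int p\le c$, there is a $\delta>0$ such that, for every feasible $p$, the complement of
\[
E_p=\{f^*\ge\delta,\ \delta\le pf^*\le1/\delta\}
\]
contributes at most $K_0/4$ to the integral. If $\int\phi(pf^*)\ge K_0/2$, it follows that $|E_p|\ge K_0/(4\phi(1/\delta))$. Take $r\equiv\min(R,1)$ and write $g=pf^*$. Then
\[
\kappa_m(f^*,p,r)-\phi(g)\ge\frac{(1-e^{-2r})\,gf^*}{2(1+g)(1+g+f^*)} .
\]
On $E_p$ the right side exceeds a positive constant that does not depend on $p$. Taking a maximizing sequence of functions $p$ proves (a).

(b) For $m=R=\infty$ and $\ell=k$, the finite problem of Step 3 has value $C_n/n$. So $K(\infty,\infty)=\Kwf$. The inequality follows from \eqref{eq:kap}.

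(c) For a fixed matrix $A$, we have $\|A\bs z\|_S^2=\bs z^TV\bs z$ with $V=A^T(\Gamma^{-1}+S)^{-1}A$, and $0\preceq V\preceq I$. The chi-square lower tail bound \cite[Lemma~1]{LM} gives
\[
\bP_0(\bs z^TV\bs z\le\Tr V-\epsilon n)\le e^{-\epsilon^2n^2/(4k)} .
\]
A union bound over the $e^{o(n)}$ possible matrices shows that $-2\LL\le J(S)-\Tr V+o_P(n)$. Now $J(S)-\Tr V$ is $\Psi(S)$ for $R=0$. Step 3 and Lemma~\ref{lem:NP} bound the exponent by $K(0,0)$, and this value is attained without feedback.

\subsection{Proof of Theorem~\ref{th:simple}}\label{app:simple}

Let $\delta=m^{-1/4}$, and let $\bar z$ be the average report of the smart sensors. Under $H_0$, $\bar z\sim\N(0,1/m)$, which gives the false alarm bound. Under $\bP_{\bs x}$ and given $\bs z_0$, the variable $\bar z$ is Gaussian with mean $\bs h_0^T\bs x/\|\bs h_0\|$ and variance $1/m$. Chernoff's bound with parameter $\|\bs h_0\|$ yields
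\begin{align*}
\bP_{\bs x}(\bar z\le\delta\sqrt n\mid\bs z_0)&\le\exp\Big(\delta\sqrt n\,\|\bs h_0\|+\frac{\|\bs h_0\|^2}{2m}-\bs h_0^T\bs x\Big)\\
&\le\exp\big(\delta n/2+\delta\|\bs h_0\|^2-\bs h_0^T\bs x\big).
\end{align*}
Average over $\bs z_0$, using \eqref{eq:Lx} for the dumb sensors. The terms $\bs h_0^T\bs x$ cancel, and
\[
\bP_{\bs x}(\mathrm{miss})\le e^{-\|A_0^T\bs x\|^2/2+\delta n/2}\;\E_0\,e^{\delta\|\bs h_0\|^2}.
\]
Since $2\delta b\le1/2$, the last expectation is at most $(1-2\delta b)^{-k/2}\le e^{2\delta bk}$. This proves \eqref{eq:simple}.

Now take $A_0=[\bs a_1^*,\dots,\bs a_{k-m}^*]$ and $b=W_n$. For $\bs x\sim\N(0,\Gamma)$, \eqref{eq:F1} gives
\[
\E\,e^{-\|A_0^T\bs x\|^2/2}=e^{-J(A_0A_0^T)/2}\le e^{-C_n+M_fm/2}.
\]
So both error probabilities are at most $e^{-C_n+o(n)}$. Conversely, \eqref{eq:LLR} and Lemma~\ref{lem:wf} show that $\LL\ge-C_n$ for every strategy and every outcome. A test with false alarm probability $P_F$ therefore has miss probability at least $(1-P_F)e^{-C_n}$, and the two add up to at least $e^{-C_n}$. Both claims on exponents follow.

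\section{Technical lemmas}

\begin{lemma}\label{lem:factor}
Every $S\in\cS_\ell$ equals $AA^T$ for some $n\times\ell$ matrix $A$ whose columns all have squared norm $\Tr S/\ell\le1$.
\end{lemma}
\begin{IEEEproof}
Write $S=BB^T$ with $B\in\R^{n\times\ell}$. By the Schur-Horn theorem \cite[Ch.~9]{MOA}, some orthogonal $O$ makes the diagonal of $O^TB^TBO$ constant. Take $A=BO$. The matrix $O$ can be built from $\ell-1$ plane rotations, so $A$ can be chosen as a measurable function of $S$.
\end{IEEEproof}

\begin{lemma}\label{lem:wf}
Let $S\in\cS_k$ and $\Delta=2C_n-J(S)$. Let $\Pi$ be the spectral projector of $\Gamma$ for the eigenvalues above $1/(2W_n)$. Then
\[
\Delta\ge\frac{k-\Tr(\Pi S)}{2W_n}\ge0,\qquad\Delta\ge\frac{\rho(S)}{W_n}-\log\big(1+M_f\rho(S)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\psi(\lambda)=\max_{s\ge0}[\log(1+\lambda s)-s/W_n]$. It is nonnegative, it vanishes for $\lambda\le1/W_n$, and $\sum_{j\le k}\psi(\lambda_j)=2C_n-k/W_n$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$. By Horn's inequality \cite[Ch.~9]{MOA}, the eigenvalues of $\Gamma S$ are log-majorized by $(\lambda_js_j)$. Hence
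\begin{equation}\label{eq:lag}
J(S)\le\sum_{j\le k}\log(1+\lambda_js_j)\le\sum_{j\le k}\Big(\psi(\lambda_j)+\frac{s_j}{W_n}\Big)=2C_n-\frac{k-\Tr S}{W_n}.
\end{equation}
Bounding the term $j=1$ by $\log(1+M_fs_1)$ instead gives the second claim.

For the first, let $U=\Pi+(I-\Pi)/\sqrt2$, and replace $(\Gamma,S)$ by $(U^{-1}\Gamma U^{-1},USU)$. This preserves $J$. It also preserves $\sum_{j\le k}\psi(\lambda_j)$, because the eigenvalues that change stay at most $1/W_n$. Now apply \eqref{eq:lag}, noting that $\Tr(USU)\le\frac12(k+\Tr(\Pi S))$.
\end{IEEEproof}

\begin{lemma}\label{lem:mart}
Let $n\ge2$. Let $\bs b_i\in\R^n$ be a function of $z_1,\dots,z_{i-1}$, and suppose that $V=\sum_{i\le k}\bs b_i\bs b_i^T$ always satisfies $\rho(V)\le n^{2/3}$. With $\bP_0$-probability at least $1-1/n$, the vector $\bs g=\sum_{i\le k}z_i\bs b_i$ satisfies
\[
\|\bs g\|^2\ge(1-n^{-1/12})\big(\Tr V-2n^{3/4}\log n\big).
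\]
\end{lemma}
\begin{IEEEproof}
We use the method of mixtures with an imaginary parameter. For each $\bs v\in\R^n$, successive conditioning gives $\E_0\exp(\mathrm i\,\bs v^T\bs g+\frac12\bs v^TV\bs v)=1$. Integrate over $\bs v\sim\N(0,tI)$ with $t=n^{-3/4}$. Fubini's theorem applies because $tn^{2/3}<1$. We get
\[
\E_0\Big[\det(I-tV)^{-1/2}\exp\big(-\tfrac t2\,\bs g^T(I-tV)^{-1}\bs g\big)\Big]=1 .
\]
By Markov's inequality, the bracket is at most $n$ with probability at least $1-1/n$. Take logarithms, and use $-\log\det(I-tV)\ge t\Tr V$ and $I-tV\succeq(1-n^{-1/12})I$.
\end{IEEEproof}

\begin{lemma}\label{lem:quant}
Let $R<\infty$ and $\bs\xi\sim\N(0,\Sigma)$ in $\R^n$. The following hold uniformly in $0\preceq\Sigma\preceq I$.
\begin{enumerate}
\item[(i)] The squared distance from $\bs\xi$ to a fixed union of at most $e^{nR}$ subspaces, each of dimension at most $m_n=o(n)$, is at least $\cD_R(\Sigma)-o_P(n)$.
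\item[(ii)] Some set of at most $e^{nR}$ points is at squared distance at most $\cD_R(\Sigma)+o_P(n)$ from $\bs\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Assume $\Sigma\ne0$. In an eigenbasis, write $\xi_j=\sqrt{\mu_j}\,g_j$ with $g_j$ iid $\N(0,1)$.

(i) We combine the tilted information converse of source coding \cite{KV} with a net. Let
\[
\chi=\sum_j\min(\mu_j,\theta)g_j^2=\cD_R(\Sigma)+O_P(\sqrt n).
\]
For a fixed $\bs y$, the expectation of $\exp\{(\chi-\|\bs\xi-\bs y\|^2)/(2\theta)\}$ factors over the coordinates. If $\mu_j>\theta$, the factor is $\sqrt{\theta/\mu_j}=e^{-r_j}$. Otherwise it is $\exp\{y_j^2(\mu_j-\theta)/(2\theta^2)\}\le1$. The product is at most $e^{-nR}$. Since $\theta\le1$, for each $\epsilon>0$,
\begin{equation}\label{eq:tilt}
\bP\big(\|\bs\xi-\bs y\|^2\le\chi-2\epsilon n\big)\le e^{-nR-\epsilon n}.
\end{equation}
In each subspace, the ball of radius $2\sqrt n$ has an $\epsilon\sqrt n$-net with at most $(1+4/\epsilon)^{m_n}=e^{o(n)}$ points. With probability tending to one, $\|\bs\xi\|\le2\sqrt n$ and the event in \eqref{eq:tilt} fails at every net point. The projection of $\bs\xi$ on each subspace is then within $\epsilon\sqrt n$ of a net point. By Pythagoras' theorem, each squared distance is at least $\chi-2\epsilon n-\epsilon^2n$.

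(ii) For $R=0$ take the origin. Otherwise fix $\epsilon\in(0,1/2)$, and round each $\mu_j$ up to a multiple of $\epsilon$. This changes the infimum defining $\cD_R$ by at most $\epsilon n$. It splits the coordinates into $O(1/\epsilon)$ blocks, on each of which the rounded variance $\mu$ and its optimal rate $r$ are constant. Reproduce by zero the blocks with fewer than $\epsilon^2n$ coordinates. With probability tending to one, this costs $O(\epsilon n)$, and every other block, of size $q$ say, lies in the ball of squared radius $q(\mu+\epsilon)$.

By \cite{Rog}, a ball in $\R^q$ can be covered by $O(q^{5/2})\,T^q$ balls whose radius is $T\ge1$ times smaller. Use $T=e^{(1-\epsilon)r}$ in each block. The product set of centers has at most $e^{(1-\epsilon)nR+o(n)}\le e^{nR}$ points. Since $e^{-2(1-\epsilon)r}\le e^{-2r}+\epsilon$, the total squared error is at most $\cD_R(\Sigma)+O(\epsilon n)$. Finally, let $\epsilon$ tend to zero slowly with $n$.
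\end{IEEEproof}

\end{document}
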